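# The Cost of Kernel Selection: Cross-Validation Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing one of $m$ kernels by cross-validation on $n$ examples takes about $mn^2$ kernel evaluations. Online kernel selection and related methods try to find a good kernel for much less. We prove that in the worst case no method can save more than a polylogarithmic factor. We construct problems in which one kernel gives an SVM with vanishing test error, while every other kernel gives test error near $1/2$ under any learner. Yet every adaptive algorithm with $mn^2/\mathrm{polylog}(n)$ evaluations does asymptotically no better than a blind guess. The bound is unconditional, and it holds even if all labels are known. On the same problems a plain average of a few kernels succeeds, so selecting a kernel can be much harder than combining kernels. For the hinge loss and predictors of norm at most $U$, we show that finding an $\epsilon$-optimal kernel costs $\widetilde\Theta(mU^4/\epsilon^4)$ evaluations, and we give matching bounds in terms of the gaps between the kernels. The proof hides the quality of a kernel in a chain of correlated low-rank signals, and shows that information decays along the chain even under adaptive queries.

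## Introduction

The accuracy of a kernel classifier is largely decided by its kernel. The standard way to choose among $m$ candidates is to train a classifier with each and compare the results. This forms $m$ kernel matrices of size $n\times n$, and all but one are then discarded.

Yang et al. (2012) proposed Online Kernel Selection (OKS) to avoid this expense. Their algorithm updates one sampled kernel per example and returns a kernel, on which an SVM is trained afterwards. They distinguish this goal from multiple kernel learning, which learns a combination of the candidates. The hope behind the proposal is that recognizing a good kernel is cheaper than training every kernel.

There are reasons to share that hope. A selector outputs only $\log_2m$ bits, and it can choose each kernel value to inspect in the light of all earlier ones. In several models, the risk of the best predictor can be estimated from polynomially fewer examples than learning needs (Kong and Valiant 2018). Known lower bounds for training therefore do not settle the question.

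In this work we settle it up to logarithmic factors. **Selecting a kernel costs as much as training all of them**, even when one candidate is nearly perfect and each of the others is useless. The result covers every selection rule that accesses the kernels through their values, including rules based on bandits, alignment, subsampling or low-rank approximation.

## Related Work

Agarwal et al. (2011) studied model selection under a computational budget. Yang et al. (2012) bounded the regret of the OKS weights by $O(\sqrt{mT})$ over $T$ rounds. Li and Liao (2022a) obtained $\widetilde O(U\sqrt{mT})$ for the predictor that is actually sampled. Running all $m$ learners reduces the dependence on $m$ to a logarithm (Foster et al. 2017). Li and Liao (2022b) proved a regret lower bound under a time budget, but it does not grow with $m$. Bandit lower bounds do not decide our question, because they restrict the algorithm to observing losses.

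Cesa-Bianchi, Mansour, and Shamir (2015) showed that *training* one kernel with the absolute loss can require $\Omega(\epsilon^{-4})$ evaluations. Fernández, Woodruff, and Yasuda (2019) gave nearly tight bounds for computing the ridge regression solution. Both use block matrices, in which a few random rows reveal the distribution of block sizes, so their difficulty lies in producing the solution. Backurs, Indyk, and Schmidt (2017) proved conditional quadratic time bounds for very accurate SVM training. Chakrabarti et al. (2026) proved nearly quadratic query bounds for sampling from the solution of a dense linear system, and note that they do not cover scalar quantities.

Kong and Valiant (2018) proved upper and lower bounds on the number of *examples* needed to estimate the optimal risk. We share with their lower bounds the idea of hiding the answer from low-order statistics. However, a lower bound of $n$ examples implies only $\Omega(n)$ kernel evaluations. Information percolation (Abbe and Boix-Adserà 2020; Polyanskiy and Wu 2020) bounds the flow of information through noisy pairwise observations on a graph fixed in advance. Here the algorithm builds the graph adaptively. To handle this, we use decay of correlations for convex potentials (Helffer and Sjöstrand 1994), with exponential weights in the manner of Combes and Thomas (1973).

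Our contributions are (i) an $\widetilde\Omega(mn^2)$ lower bound for kernel selection, stated directly in terms of test error; (ii) upper and lower bounds for the hinge loss that match in $m$, $U$, $\epsilon$ and the gaps, up to logarithms; and (iii) a trade-off between regret and kernel evaluations for online kernel selection.

## The Cost of Kernel Selection

We first give a lower bound that involves no surrogate loss, and then turn to the hinge loss.

A *problem* consists of a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ and $m\ge2$ kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$. A *selector* is a randomized algorithm that adaptively requests values $\kappa_i(x,x')$ and outputs an index in $[m]=\{1,\dots,m\}$. Its cost is the number of requests. In our lower bounds the selector knows $\mathcal D$, may query any points, and has unlimited computing power. Our upper bound uses only i.i.d. examples.

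We write $\|f\|_\kappa$ for the norm in the reproducing kernel Hilbert space of $\kappa$, $\|\cdot\|$ for the Euclidean or operator norm, and $(v)_+=\max(v,0)$. A kernel *separates $\mathcal D$ with margin $\gamma$* if some $f$ with $\|f\|_\kappa\le1/\gamma$ has $yf(x)\ge1$ almost surely. Tildes hide polylogarithmic factors. Throughout, $C=120$, an exponent we have not optimized.

### A General Lower Bound

Construction 1 produces a kernel on $N$ labeled points. We call it *good* if $\sigma=+1$ and *bad* if $\sigma=-1$.

**Construction 1: A random kernel on $[N]$**

1. **Input:** labels $y\in\{\pm1\}^N$ and a sign $\sigma$. Set $k=\lceil4\ln N\rceil$, $\theta=k^5$ and $\eta=\theta/\sqrt N$.
2. Set $\mu_\sigma=(e_1+\sigma e_k)/k\in\mathbb R^k$. Let $\Gamma$ be the symmetric tridiagonal matrix with
$$w^\top\Gamma w=\sum_{j<k}(w_j-w_{j+1})^2+k^{-4}\|w\|^2 .$$
3. For each $a\in[N]$, independently draw $g(a)=(g_1(a),\dots,g_k(a))\sim\mathcal N(y_a\mu_\sigma,\Gamma)$.
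4. For $j\in[k]$, let $X_j$ and $\Xi_j$ be symmetric matrices with zero diagonal and
$$X_j(a,b)=\eta\,g_j(a)g_j(b)+\Xi_j(a,b)\qquad(a<b),$$
where the $\Xi_j(a,b)$ are independent standard normal variables.
5. **Output:** $K=I+\frac1{8\sqrt{kN}}\sum_jX_j$.

The steps have the following roles.

- **Steps 2 and 3** create $k$ hidden features whose noise almost cancels in their sum. If $\sigma=+1$, the sum reveals the label. If $\sigma=-1$, the label cancels too, and the features are nearly independent of it.
- **Step 4** masks the products of features with noise. The two cases differ only in the relative sign of the two ends of a chain of length $k$, in which only neighboring features are correlated given the label.
- **Step 5** adds the identity, which makes $K$ positive definite with high probability.

The following theorem is our main result. Its proof is in the appendix.

**Theorem 1.** *For every sufficiently large $n$ and every $m\ge2$, there are a margin $\gamma$ with $\gamma^{-2}=o(n)$ and a random problem with a uniformly distributed index $i^*\in[m]$, such that the following hold. All $o(1)$ terms are as $n\to\infty$, uniformly in $m$.*

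*(a) The kernel $\kappa_{i^*}$ separates $\mathcal D$ with margin $\gamma$. Its hard-margin SVM, trained on $n$ examples, has expected test error $o(1)$.*

*(b) Conditionally on $i^*\ne i$, every learner whose input is $n$ examples and all values of $\kappa_i$ has expected test error at least $1/2-o(1)$. The expectation includes the draw of the problem.*

*(c) Every selector that makes at most $mn^2/\ln^Cn$ evaluations outputs $i^*$ with probability at most $1/m+o(1)$.*

*(d) For some $p=O(\log^3n)$ and all $m\ge p$, the average of $\kappa_1,\dots,\kappa_p$ separates $\mathcal D$ with margin $\gamma$, with probability $1-o(1)$.*

The $m$ training matrices contain only $mn^2$ entries in total, so part (c) is within a polylogarithmic factor of the cost of cross-validation. By part (d), an accurate *classifier* for these problems costs $\widetilde O(n^2)$ evaluations however large $m$ is. An accurate *single kernel* costs $\widetilde\Omega(mn^2)$.

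### Kernel Selection with the Hinge Loss

Fix $U\ge2$, and define the optimal risk and the gap of each kernel by
$$L_i=\inf_{\|f\|_{\kappa_i}\le U}\mathrm E\,(1-yf(x))_+,\qquad\Delta_i=L_i-\min_jL_j .$$
A selector is *$\epsilon$-correct* if on every problem it outputs a kernel of gap at most $\epsilon$ with probability at least $2/3$.

One aim of OKS is to spend little on poor kernels. Algorithm 1 does this by standard racing (Maron and Moore 1993; Even-Dar, Mannor, and Mansour 2006). The new fact is that it is nearly optimal.

**Algorithm 1: Selection by elimination**

1. **Input:** $U$ and $\epsilon,\delta\in(0,1/2]$. Set $\bar r=\lceil\log_2(1/\epsilon)\rceil$ and mark all kernels active.
2. For $r=1,\dots,\bar r$, while at least two kernels are active:
   - Draw $n_r=\lceil c\,4^rU^2\ln(2m\bar r/\delta)\rceil$ examples, where $c$ is a large absolute constant.
   - For each active $i$, form the full kernel matrix and compute the least empirical hinge risk $\widehat L_i$ over $\|f\|_{\kappa_i}\le U$.
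   - Deactivate each $i$ for which $\widehat L_i$ exceeds the smallest of these values by more than $2^{-r-1}$.
3. **Output:** any active kernel.

**Theorem 2.** *(a) Number the kernels so that $\Delta_1=0$. With probability at least $1-\delta$, Algorithm 1 returns a kernel of gap at most $\epsilon$ at cost*
$$O\Big(\ln^2\frac{2m\bar r}{\delta}\sum_{i=2}^m\frac{U^4}{\max(\Delta_i,\epsilon)^4}\Big).$$

*(b) There is an absolute constant $c_0>0$ with the following property. Let $d_2,\dots,d_m\in(2\epsilon,c_0]$. For every $\epsilon$-correct selector there is a problem with $\Delta_1=0$ and $\Delta_i\in[d_i/2,d_i]$ for $i\ge2$, on which its expected cost is at least*
$$\sum_{i=2}^m\frac{(U/d_i)^4}{\ln^C(U/d_i)} .$$

*In particular, for $\epsilon\le c_0/3$, the worst-case cost of $\epsilon$-correct selection is $\widetilde\Theta(mU^4/\epsilon^4)$.*

Training one kernel to excess risk $\Delta$ by stochastic gradient descent takes $O(U^4/\Delta^4)$ evaluations. Thus, in the worst case, each kernel must receive about the work needed to train it to the accuracy of its own gap. The theorem also constrains online algorithms.

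**Corollary 3.** *Consider an online algorithm that commits, before seeing example $t$, to a kernel $i_t$ and a predictor $f_t$ with $\|f_t\|_{\kappa_{i_t}}\le U$. Suppose that on every problem its expected hinge regret over $T$ i.i.d. examples, against the best such predictor, is at most $\mathcal R\le c_0T/9$. Then on some problem it makes $\widetilde\Omega\big(m(UT/\mathcal R)^4\big)$ evaluations in expectation.*

*Proof.* Given the past, the expected loss in round $t$ is at least $L_{i_t}$. The expected loss of the best predictor in hindsight is at most $T\min_iL_i$. Hence $\mathrm E\sum_t\Delta_{i_t}\le\mathcal R$. By Markov's inequality, returning $i_t$ for a uniformly random $t$ is $\epsilon$-correct with $\epsilon=3\mathcal R/T$. Apply Theorem 2(b) with all $d_i=3\epsilon$. □

For such algorithms, regret $\widetilde O(U\sqrt T)$ requires $\widetilde\Omega(mT^2)$ evaluations, which is the cost of running all $m$ learners. OKS makes at most $T^2$ evaluations. With that budget, every algorithm covered by the corollary has worst-case regret $\widetilde\Omega(\min\{T,\,m^{1/4}U\sqrt T\})$.

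## Scope of the Lower Bound

**Gaussian kernels.** Theorem 1 remains true when every candidate is a Gaussian kernel on its own feature representation, accessed through kernel values. The kernels used in the proof satisfy $K\succeq I/2$ and $\sum_bK_{ab}^2\le3$ (Lemma 4). Since $|\ln(1+v)-v|\le v^2$ for $|v|\le1/8$, the matrix with entries $\ln(1+K_{ab}/8)$ is within $3/64$ of $K/8$ in operator norm. It is therefore the Gram matrix of some vectors $x_a$, and
$$\exp(-\|x_a-x_b\|^2/2)=(8+K_{ab})/9 .$$
This kernel carries the same information as $K$, and its margins are smaller by a factor of at most 3.

**Other losses.** Let $\ell\ge0$ be a convex nonincreasing margin loss with $\ell(1)<\ell(0)$, such as the logistic or squared hinge loss. Then $\ell(v)\ge b\,(\ell(0)/b-v)_+$ for some $b>0$. By Lemma 4, at radius $U=1/\gamma$ the good kernel has risk at most $\ell(1)$ and the bad kernels have risk at least $\ell(0)-o(1)$. Selection to a small constant accuracy thus costs $\widetilde\Omega(mU^4)$ for every such loss.

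**Limitations.** The bounds are asymptotic and concern the worst case. They do not conflict with the experiments of Yang et al. (2012). They show that a guarantee of polynomial savings must rest on further assumptions about the kernels or the data.

## Conclusions

Up to logarithmic factors, cross-validation is optimal for kernel selection in the worst case. For the hinge loss, early elimination obtains all the savings that the gaps alone can guarantee. Two questions remain: the true polylogarithmic factor, and the dependence on $\epsilon$ for smooth losses.

## Appendix

Throughout, $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$ with absolute constants. We call $g_j\in\mathbb R^N$ the $j$th *layer*. Note that $\Gamma\succ0$, $\|\Gamma\|\le5$ and $\Gamma_{jj}\le3$. We use three standard facts.

**(F1)** (Davidson and Szarek 2001.) With probability at least $1-2e^{-x^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+x$ of $\sqrt b$. With probability at least $1-2e^{-x^2/4}$, a symmetric $a\times a$ matrix with zero diagonal and independent standard normal entries above it has norm at most $2\sqrt a+x$.

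**(F2)** (The Gaussian case of the bound for adapted sequences in Tropp 2011.) Let $M_t$ be predictable symmetric $N\times N$ matrices with $\sum_tM_t^2\preceq vI$, and let each $\xi_t$ be standard normal given the past. Then $\Pr(\|\sum_t\xi_tM_t\|\ge x)\le2Ne^{-x^2/(2v)}$.

**(F3)** (Brascamp and Lieb 1976.) Under a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq cI$, every Lipschitz function $\varphi$ satisfies $\mathrm{Var}\,\varphi\le\mathrm E\|\nabla\varphi\|^2/c$.

### Two Lemmas on the Construction

Set $\lambda=\theta/(8\sqrt kN)$ and $U_N^2=k^3/\lambda=8Nk^{-3/2}$. Then
$$K=\lambda\sum_jg_jg_j^\top+D,\qquad D=I+\frac{\sum_j\Xi_j}{8\sqrt{kN}}-\lambda\,\mathrm{diag}\big(\|g(a)\|^2\big).$$
The vectors $z_a=y_ag(a)$ are i.i.d. $\mathcal N(\mu_\sigma,\Gamma)$. Call a draw *valid* if the following hold.

1. All $|g_j(a)|\le k$, and $\frac12I\preceq D\preceq\frac32I$.
2. If $\sigma=+1$, then $k\langle\mathbf 1,z_a\rangle\ge1$ for every $a$.
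3. If $\sigma=-1$, then the empirical measure of the $z_a$ is within $k^{-1/2}$ of $\mathcal N(\mu_-,\Gamma)$ on every halfspace.

A draw is valid with probability $1-O(1/N)$. The first condition follows from Gaussian tails and (F1). For the second, $k\langle\mathbf 1,z_a\rangle\sim\mathcal N(2,1/k)$ and $e^{-k/2}\le N^{-2}$. The third follows from the Vapnik–Chervonenkis inequality, since halfspaces have VC dimension $k+1$. Validity depends only on $(z,\Xi)$, so its probability does not depend on $y$.

By Cauchy–Schwarz, $\langle w,\mu_-\rangle^2=(w_1-w_k)^2/k^2\le w^\top\Gamma w/k$ for all $w$. Hence $\mu_-^\top\Gamma^{-1}\mu_-\le1/k$, and
$$\mathrm{TV}\big(\mathcal N(\mu_-,\Gamma),\mathcal N(-\mu_-,\Gamma)\big)\le k^{-1/2}.\tag{1}$$

**Lemma 4.** *For a valid draw, $K$ has unit diagonal, $K\succeq I/2$, and $\sum_bK_{ab}^2\le3$ for each $a$. If $\sigma=+1$, some $f^*$ has $\|f^*\|_K\le U_N$ and $y_af^*(a)\ge1$ for all $a$. If $\sigma=-1$, then for every $f$ and every $u\ge0$,*
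$$\frac1N\sum_a(u-y_af(a))_+\ge\Big(1-\frac3{\sqrt k}\Big)u-\frac{2\|f\|_K}{\sqrt N}.$$

*Proof.* The first claims follow from condition 1, since each row of $K-D$ has norm at most $\lambda k^3\sqrt N=o(1)$. By the formula for a sum of kernels (Aronszajn 1950),
$$\|f\|_K^2=\min\Big\{\|w\|^2/\lambda+v^\top D^{-1}v:\ f=\sum_jw_jg_j+v\Big\}.$$
For $\sigma=+1$, take $w=k\mathbf 1$ and $v=0$.

For $\sigma=-1$, take the minimizing pair $(w,v)$. Then $\frac1N\sum_a|v_a|\le\|v\|/\sqrt N\le2\|f\|_K/\sqrt N$. Let $\widehat F(t)$ be the fraction of points with $\langle w,z_a\rangle\le t$. Condition 3 and (1) give $\widehat F(t)+\widehat F(-t)\ge1-3/\sqrt k$. Therefore
$$\frac1N\sum_a(u-\langle w,z_a\rangle)_+\ge\int_{-u}^u\widehat F(t)\,dt\ge\Big(1-\frac3{\sqrt k}\Big)u .$$
The claim follows because $(\cdot)_+$ is 1-Lipschitz. □

The second lemma is the core of the paper. Set
$$s=\lfloor N/\theta^{12}\rfloor,\qquad q_N=\lfloor s^2/2\rfloor\ge N^2/(3k^{120}).$$

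**Lemma 5.** *Fix $y$. Let an algorithm adaptively query at most $q_N$ pairs $\{a,b\}$, receiving $X_1(a,b),\dots,X_k(a,b)$ for each. Its output distributions under $\sigma=+1$ and $\sigma=-1$ have total variation distance $o(1)$, uniformly over $y$ and the algorithm.*

We prove it last. It remains true after conditioning on validity, which changes each distribution by $O(1/N)$.

### Proof of Theorem 1

Let $N=\lceil n\ln n\rceil$ and $\gamma=1/U_N$, so that $\gamma^{-2}=O(n/\sqrt{\ln n})$. Draw $y$ and $i^*$ uniformly, and let $\mathcal D$ be uniform on $\{(a,y_a):a\in[N]\}$. Given these, draw the kernels independently from Construction 1, each conditioned on validity, with $\sigma=+1$ only for $i^*$.

**(a)** Separation follows from Lemma 4. By the leave-one-out bound (Vapnik 1998, Chapter 10), the hard-margin SVM without offset then has expected error at most $\gamma^{-2}/(n+1)$.

**(b)** Remove the conditioning on validity of $\kappa_i$, at a cost of $O(1/N)$, and give the learner all of its $g$ and $\Xi$. For a point $a$ outside the training sample, the posterior of $y_a$ depends only on $g(a)$. By (1), the expected error is at least $(1-n/N)(1-k^{-1/2})/2$.

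**(c)** We change one candidate at a time, as in lower bounds for best-arm identification (Mannor and Tsitsiklis 2004). Let $\Pr_i$ be the law given $i^*=i$, and let $\Pr_0$ be the law in which all kernels are bad. Let $Q_i$ count the requests to $\kappa_i$.

Given $y$, the event "the output is $i$ or $Q_i>q_N$" can be decided with $q_N$ queries to $\kappa_i$, by simulating the other kernels. Lemma 5 gives
$$\Pr\nolimits_i(\text{output }i)\le\Pr\nolimits_0(\text{output }i)+\Pr\nolimits_0(Q_i>q_N)+o(1).\tag{2}$$
Average over $i$ and use $\sum_iQ_i\le mn^2/\ln^Cn$. The success probability is at most
$$\frac1m+\frac{n^2}{q_N\ln^Cn}+o(1)=\frac1m+o(1).$$

**(d)** Let $p=8k^3$ and $f=(2k/p)\sum_{i\le p}g_1^{(i)}$, where $g_1^{(i)}$ is the first layer of $\kappa_i$. In the average kernel, $\|f\|^2\le4k^2/\lambda\le U_N^2$. Before conditioning, $y_af(a)$ is normal with mean 2 and variance at most $1/k$. Hence, after conditioning, $y_af(a)\ge1$ for all $a$ with probability $1-O(p/N)$. □

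### Proof of Theorem 2

**(a)** On $n$ examples, with probability $1-\delta'$, empirical and true hinge risks differ by $O(U\sqrt{\ln(2/\delta')/n})$ uniformly over the ball of radius $U$ (Bartlett and Mendelson 2002). So with probability $1-\delta$, every estimate in every phase $r$ is accurate to $2^{-r-2}$.

On this event kernel 1 always survives, and every survivor of phase $r$ has gap at most $2^{-r}$. Since all gaps are at most 1, kernel $i$ takes part in phase $r$ only if $2^r\le2/\max(\Delta_i,\epsilon)$. Summing the geometrically growing costs $n_r^2$ bounds the work on kernel $i$. Kernel 1 is evaluated only while another kernel is active, so it at most doubles the total.

**(b)** For $i\ge2$, let $N_i$ be the largest $N$ with $U_N\le U/(24d_i)$. Taking $c_0$ small makes every $N_i$ as large as we need, and then $U_{N_i}\ge U/(25d_i)$. Independently draw valid kernels $K_i$ on $[N_i]$, with all labels equal to $+1$. Put $K_1=0$ and $d_1=0$.

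The domain is the disjoint union of $\mathcal X_0=\prod_{i\ge2}[N_i]$, a single point $*$, and the interval $[0,1]$. These parts have masses $\frac12,\frac14,\frac14$, spread uniformly. The point $*$ has label $-1$ and all other points have label $+1$.

Let $K_i$ act on the $i$th coordinate of $\mathcal X_0$ and vanish elsewhere. Let $\phi$ be the indicator of $\mathcal X_0\cup\{*\}$, and $\phi_i$ the indicator of $[4d_i,1]$. Define
$$\kappa_i(x,x')=\tfrac12K_i(x,x')+\tfrac12\phi(x)\phi(x')+\phi_i(x)\phi_i(x').$$
The ball of radius $U$ consists of the functions $f+(1-u)\phi+v\phi_i$ with $2\|f\|_{K_i}^2+2(1-u)^2+v^2\le U^2$. Such a function has risk
$$\tfrac12\,\mathrm E_a(u-f(a))_++\tfrac14(2-u)_++d_i+(\tfrac14-d_i)(1-v)_+ .$$
The choice $f=0$, $u=0$, $v=1$ shows that $L_i\le\frac12+d_i$. For $i=1$ we must have $f=0$, so $L_1=\frac12$.

Suppose $K_i$ is bad. If $u<0$, the risk is at least $\frac12+d_i$. If $u\ge0$, Lemma 4 bounds it below by
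$$\frac u4-\frac U{\sqrt{N_i}}+\frac{2-u}4+d_i\ge\frac12+\frac{d_i}2 .$$
The last step uses $U\le25d_iU_{N_i}$ and $U_N/\sqrt N\to0$.

Suppose instead that $K_i$ is good. Take $u=8d_i$, $f=uf^*$ and $v=1$. The squared norm is at most $\frac29U^2+3\le U^2$, and the risk is $\frac12-d_i$.

When all $K_i$ are bad, the gaps are therefore as claimed, and the selector outputs a given $i\ge2$ with probability at most $1/3$. When only $K_i$ is good, it outputs $i$ with probability at least $2/3$. The argument for (2) gives $\Pr_0(Q_i>q_{N_i})\ge1/4$. So the expected cost under $\Pr_0$ is at least $\sum_iq_{N_i}/4$, and some fixed problem attains this. Finally, $q_{N_i}=\Omega\big((U/d_i)^4/\ln^{117}(U/d_i)\big)$, which gives the stated bound when $c_0$ is small. □

### Proof of Lemma 5

We show that, after a truncation, the posterior of $g$ is strongly log-concave and the influence of one end of the chain on the other is exponentially small in $k$. The main difficulty comes from rows that the algorithm reads almost completely. They create strong interactions, which we treat exactly in Step 4.

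**Step 1: The likelihood.** We may assume that the algorithm is deterministic and queries distinct off-diagonal pairs. When it stops, let $H$ be the set of points that occur in more than $s$ queries. Then $|H|\le s$. Extend the algorithm so that it also queries every remaining pair that meets $H$.

Let $E$ be the set of all pairs in the extended transcript, and $E'$ the set of those disjoint from $H$. The graph $E'$ has maximum degree at most $s$. The transcript determines $H$, $E$ and $E'$.

Let $\nu$ be the law of the transcript when all answers are independent standard normal variables. Given $g$, the transcript has density $e^{W(g)}$ with respect to $\nu$, where
$$W(g)=\sum_{j=1}^k\sum_{\{a,b\}\in E}\Big(\eta X_j(a,b)g_j(a)g_j(b)-\frac{\eta^2}2g_j(a)^2g_j(b)^2\Big).$$
View $g=(g_1,\dots,g_k)$ as a vector in $\mathbb R^k\otimes\mathbb R^N$. Its prior is $\mathcal N(\alpha+\sigma\beta,\Lambda)$, with
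$$\alpha=e_1\otimes y/k,\qquad\beta=e_k\otimes y/k,\qquad\Lambda=\Gamma\otimes I .$$
The transcript thus has density $Z_\sigma=\mathrm E_{g\sim\mathcal N(\alpha+\sigma\beta,\Lambda)}\,e^{W(g)}$. The total variation distance equals $\mathrm E_{+}(1-Z_-/Z_+)_+$. It suffices to prove that, with probability $1-o(1)$ under $\sigma=+1$,
$$Z_-\ge(1-o(1))Z_+.\tag{3}$$

**Step 2: Typical transcripts.** Let $\Pi$ be the coordinate projection onto $H$. Let $R_j=\eta\,\Pi X_j(I-\Pi)$. Let $J_j$ equal $\eta X_j$ on $E'$ and on pairs inside $H$, and be zero elsewhere. Put
$$\zeta=\theta^3k^2\sqrt{s/N}=o(\theta^{-2}).$$
We claim that with probability $1-o(1)$, for all $i,j\in[k]$,
$$\|J_j\|=O(\zeta),\qquad\big\|R_iR_j^\top-\theta^2\mathbf 1\{i=j\}\Pi\big\|=O(\zeta).\tag{4}$$

First consider the signal terms $\eta g_j(a)g_j(b)$ of $X_j$. With high probability all $|g_j(a)|\le k$. These terms then contribute norm at most $\eta^2k^2s$ to $J_j$, and at most $\eta^2k^2\sqrt{sN}=\zeta/\theta$ to $R_j$.

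Next consider the noise on $E'$. Form the sum of $\Xi_j(a,b)(e_ae_b^\top+e_be_a^\top)$ over those original queries that are among the first $s$ queries of both their endpoints. This selection is predictable, and the squares of the coefficient matrices sum to at most $sI$. Apply (F2) conditionally on $g$. The sum has norm at most $\sqrt{sk}$ for all $j$, with probability at least $1-2k/N$. The noise on $E'$ is a principal submatrix of this sum, so it obeys the same bound.

Finally consider the noise in the rows $H$. Apply (F1) with a union bound over the $e^{O(sk)}$ sets of at most $s$ points. With high probability, each $H\times H$ noise block has norm $O(\sqrt{sk})$. Likewise, the $k|H|\times(N-|H|)$ matrix $G$ that stacks the $H\times H^c$ noise blocks has all singular values equal to $\sqrt N\pm O(\sqrt{sk})$. Hence $\|\eta G\|\le2\theta$ and $\|\eta^2GG^\top-\theta^2I\|=O(\theta^2\sqrt{sk/N})$. Adding the signal terms proves (4), which also gives $\|R_j\|\le2\theta$.

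We need one more property. Let $F=k^{-2}(e_1e_1^\top+e_ke_k^\top)$. For both signs, $\mathrm E\,g_j(a)^2=c_j:=\Gamma_{jj}+F_{jj}$. Put $\tau=k^2\sqrt{sN}$, and for $t=1,2$ define
$$\mathcal G_t=\Big\{g:\ \|g_j\|_\infty\le tk/2\ \text{ and }\ \big|\|g_j\|^2-Nc_j\big|\le t\tau/2\ \text{ for all }j\Big\}.$$
By Gaussian and chi-square tails, the prior probability of $\mathcal G_1^c$ is at most $N^{-2}$. Let $\pi$ be the posterior of $g$ given the transcript, under $\sigma=+1$. Markov's inequality gives, with probability at least $1-1/N$,
$$\pi(\mathcal G_1^c)\le1/N.\tag{5}$$
We now fix a transcript satisfying (4) and (5), and prove (3) for it.

**Step 3: A quadratic form and a small remainder.** For $u\in\mathbb R^N$,
$$\sum_{\{a,b\}\in E}u_a^2u_b^2=\|\Pi u\|^2\|u\|^2+\sum_{a,b}M_{ab}u_a^2u_b^2 .$$
Here $M_{ab}=\frac12$ on $E'$, $M_{ab}=-\frac12$ for distinct $a,b\in H$, $M_{aa}=-1$ for $a\in H$, and all other entries vanish. The absolute row sums of $M$ are at most $s$.

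Let $R$ and $J$ be block diagonal with blocks $R_j$ and $J_j$. Define
$$A=R+R^\top-R\Lambda R^\top-\theta^2F\otimes\Pi,\qquad A'=J+R\Lambda R^\top-\theta^2\,\mathrm{diag}(\Gamma)\otimes\Pi .$$
Since $\eta^2N=\theta^2$, we have exactly
$$W(g)=\tfrac12g^\top(A+A')g-\frac{\eta^2}2\sum_j\Big[\|\Pi g_j\|^2\big(\|g_j\|^2-Nc_j\big)+\sum_{a,b}M_{ab}g_j(a)^2g_j(b)^2\Big].$$

Say that a matrix on $\mathbb R^k\otimes\mathbb R^N$ has *bandwidth $b$* if its $(i,j)$ block vanishes whenever $|i-j|>b$. The $(i,j)$ block of $R\Lambda R^\top$ is $\Gamma_{ij}R_iR_j^\top$. So $A$ and $A'$ have bandwidth 1, and (4) gives $\|A\|=O(\theta^2)$ and $\|A'\|=O(\zeta)$.

We truncate the bracket. Fix a smooth odd function $\chi$ with $\chi(t)=t$ on $[-1,1]$ and with $\chi,\chi',\chi''$ bounded. Let $\psi(t)=k^2\chi(t/k)^2$, so that $\psi=O(k^2)$, $\psi'=O(k)$ and $\psi''=O(1)$. Writing $u=g_j$, replace the $j$th bracket by
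$$b_1(u)b_2(u)+\sum_{a,b}M_{ab}\psi(u_a)\psi(u_b),$$
where
$$b_1(u)=\sum_{a\in H}\psi(u_a),\qquad b_2(u)=\tau\,\chi\Big(\frac{\sum_a\psi(u_a)-Nc_j}\tau\Big).$$
Call the resulting function $\widetilde W$. It is even, and it agrees with $W$ on $\mathcal G_2$. For all $u$,
$$|b_1|=O(sk^2),\qquad\|\nabla b_1\|=O(k\sqrt s),\qquad\|\nabla^2b_1\|=O(1),$$
$$|b_2|=O(\tau),\qquad\|\nabla b_2\|=O(k\sqrt N),\qquad\|\nabla^2b_2\|=O(\sqrt{N/s}).$$
So $b_1b_2$ has Hessian of norm $O(\tau)$. The sum involving $M$ has Hessian of norm $O(sk^2)=O(\tau)$. Since $\eta^2\tau\le\zeta$, we conclude that
$$\widetilde W(g)=\tfrac12g^\top Ag+V(g),\tag{6}$$
where $\nabla^2V$ has bandwidth 1 and norm $O(\zeta)$ everywhere.

**Step 4: The quadratic part has a banded inverse.** Let $P=I-\Lambda R^\top$. The projection $I\otimes\Pi$ commutes with $\Lambda$, and we have $(I\otimes\Pi)R^\top=0$ and $R^\top(I\otimes\Pi)=R^\top$. It follows that
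$$(\Lambda R^\top)^2=0,\qquad P^{-1}=I+\Lambda R^\top,\qquad(I\otimes\Pi)P=I\otimes\Pi .$$
Expanding the product now gives
$$\Lambda^{-1}-A=P^\top\big(\Lambda^{-1}+\theta^2F\otimes\Pi\big)P .$$
The middle factor has inverse $\Gamma'\otimes\Pi+\Gamma\otimes(I-\Pi)$, where $\Gamma'=(\Gamma^{-1}+\theta^2F)^{-1}\preceq\Gamma$. Since $\Gamma_{1k}=0$, the Woodbury identity gives
$$\Gamma'=\Gamma-\sum_{j\in\{1,k\}}\frac{\Gamma e_je_j^\top\Gamma}{k^2/\theta^2+\Gamma_{jj}},$$
which is tridiagonal. Hence $S=(\Lambda^{-1}-A)^{-1}$ is positive definite, has bandwidth 3, and has norm $O(\theta^2)$. In particular,
$$\|S\|\cdot\sup_g\|\nabla^2V(g)\|=o(1).\tag{7}$$

For a mean vector $h$, let $\widetilde Z(h)=\mathrm E_{g\sim\mathcal N(h,\Lambda)}\,e^{\widetilde W(g)}$. Let $\pi_h$ be the probability measure with density $e^{\widetilde W}/\widetilde Z(h)$ with respect to $\mathcal N(h,\Lambda)$. Its Lebesgue density is proportional to $e^{-\Phi_h}$, where
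$$\Phi_h(g)=\tfrac12g^\top S^{-1}g-g^\top\Lambda^{-1}h-V(g).$$
By (7), $\nabla^2\Phi_h\succeq I/(2\|S\|)$. So $\widetilde Z(h)$ is finite and $\pi_h$ has Gaussian tails.

**Step 5: Decay along the chain.** Suppose that $h-h'$ is supported on layer 1 and has norm at most $\sqrt N$. We claim that there is a coupling $(g,g')$ of $\pi_h$ and $\pi_{h'}$ such that, almost surely,
$$\|g_j-g_j'\|\le N2^{-j}\quad\text{for all }j.\tag{8}$$

Since $S\Lambda^{-1}=I+SA$, the Langevin diffusion with drift $-S\nabla\Phi_h$ is
$$dg=\big(-g+(I+SA)h+S\nabla V(g)\big)\,dt+\sqrt2\,S^{1/2}dB_t .$$
Its drift is globally Lipschitz, and it leaves $\pi_h$ invariant. Run the diffusions for $h$ and $h'$ from their invariant laws, with the same Brownian motion. Their difference $v_t$ satisfies
$$\dot v_t=-v_t+(I+SA)(h-h')+S\overline V_tv_t,$$
where $\overline V_t$ is the average of $\nabla^2V$ on the segment joining the two processes.

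Define $|v|_*=\max_j2^j\|v_j\|$, where $v_j$ is the $j$th layer of $v$. A matrix of bandwidth 4 expands this norm by at most 32 times its operator norm. Both $I+SA$ and $S\overline V_t$ have bandwidth 4. Therefore
$$|(I+SA)(h-h')|_*=O(\theta^4\sqrt N)\le N/2,\qquad|S\overline V_tv|_*\le|v|_*/2,$$
where the second bound uses (7). Variation of constants and Gronwall's inequality give $|v_t|_*\le e^{-t/2}|v_0|_*+N$.

At every time, the joint law of the two processes is a coupling of $\pi_h$ and $\pi_{h'}$. These laws are tight, and any weak limit point as $t\to\infty$ satisfies (8). If $h-h'$ is supported on layer $k$ instead, reversing the weights gives (8) with the bound $N2^{-(k+1-j)}$.

**Step 6: The truncated likelihoods agree.** Let
$$\omega(t)=\ln\widetilde Z(\alpha+t\beta)-\ln\widetilde Z(-\alpha+t\beta).$$
Since $\widetilde W$ is even, so is $\widetilde Z$. Hence $\omega(0)=0$ and $\omega(1)=\ln\big(\widetilde Z(\alpha+\beta)/\widetilde Z(\alpha-\beta)\big)$.

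Writing $g$ as $h$ plus a centered Gaussian vector and differentiating gives $\nabla\ln\widetilde Z(h)=\mathrm E_{\pi_h}\nabla\widetilde W$. With the coupling (8) of $\pi_{\alpha+t\beta}$ and $\pi_{-\alpha+t\beta}$, we get
$$\omega'(t)=\mathrm E\big\langle\beta,\nabla\widetilde W(g)-\nabla\widetilde W(g')\big\rangle .$$
The vector $\beta$ is supported on layer $k$. By (6), that layer of $\nabla\widetilde W$ is an $O(\theta^2)$-Lipschitz function of layers $k-1$ and $k$ alone. Since $2^{-k}\le N^{-2.7}$, it follows that $|\omega'(t)|=O(\theta^2N^{3/2}2^{-k})=o(1)$. Thus
$$\widetilde Z(\alpha-\beta)=(1+o(1))\,\widetilde Z(\alpha+\beta).\tag{9}$$

**Step 7: Removing the truncation.** Write $\pi_\pm=\pi_{\alpha\pm\beta}$. If a layer satisfies the conditions of $\mathcal G_1$, then every vector within distance 1 of it satisfies those of $\mathcal G_2$. Indeed, its squared norm changes by $O(\sqrt N)=o(\tau)$.

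On $\mathcal G_2$, the measure $\pi_+$ is proportional to the true posterior $\pi$. So (5) gives $\pi_+(\mathcal G_2\setminus\mathcal G_1)\le(2/N)\,\pi_+(\mathcal G_1)$. Apply (F3) to $\varphi=\min\{1,\mathrm{dist}(\cdot,\mathcal G_1)\}$, which is 0 on $\mathcal G_1$ and 1 outside $\mathcal G_2$:
$$\pi_+(\mathcal G_1)\,\pi_+(\mathcal G_2^c)\le\mathrm{Var}_{\pi_+}\varphi\le2\|S\|\,\pi_+(\mathcal G_2\setminus\mathcal G_1)\le\frac{4\|S\|}N\pi_+(\mathcal G_1).$$
Hence $\pi_+(\mathcal G_1^c)=O(\theta^2/N)=o(1)$. The same holds for $\pi_{-\alpha-\beta}$, which is the image of $\pi_+$ under $g\mapsto-g$.

We transfer this bound to $\pi_-$ by Step 5, using $N2^{-k/2}\le1$. Coupling $\pi_-$ with $\pi_+$ keeps the layers $j\le k/2$ within distance 1. Coupling $\pi_-$ with $\pi_{-\alpha-\beta}$ does the same for the layers $j>k/2$. A union bound gives $\pi_-(\mathcal G_2)=1-o(1)$.

Finally, using $W=\widetilde W$ on $\mathcal G_2$ together with (9) and (5),
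$$Z_-\ge\widetilde Z(\alpha-\beta)\,\pi_-(\mathcal G_2)\ge(1-o(1))\,\widetilde Z(\alpha+\beta)\ge(1-o(1))\,Z_+\,\pi(\mathcal G_2)\ge(1-o(1))\,Z_+ .$$
This is (3). □
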